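# The Price of Confidence in Sequential PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the domain distribution is known, how many examples does a sequential learner need, on average, to drive its failure probability $\delta$ toward zero? We answer this question, with the exact leading constant, for every sequence of covering numbers. Suppose a concept space has a $2^{-j}$-cover of size $N_j$ for each $j$. Let $\Lambda(m)=\sum_j 2^{-j}\min\{m,N_j\}$, and let $\Lambda^*(n)$ count the iterations of $\Lambda$ that reduce $n$ to a constant. If $\Lambda$ is bounded, the space can be learned with certainty. Otherwise $(1+o(1))\Lambda^*(1/\delta)/\epsilon$ examples suffice, and some space with these covers requires that many. For covers of size $\Theta(\eta^{-d})$ at radius $\eta$, the worst case cost is therefore bounded when $d<1$, asymptotic to $\frac1\epsilon\ln^*\frac1\delta$ when $d=1$, and asymptotic to $\frac1\epsilon\ln\ln\frac1\delta\,/\ln\frac d{d-1}$ when $d>1$. The proofs rest on an equivalence that holds in each individual space: learning with confidence $1-\delta$ costs essentially the same as learning the hardest subclass of about $1/\delta$ concepts with certainty.

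## 1 Introduction

### 1.1 Model

We use the distribution-specific model of Schuurmans and Greiner [SG95]. A *concept space* $(C,\mathrm P)$ consists of a class $C$ of measurable subsets of a domain and a known distribution $\mathrm P$. Write $d_{\mathrm P}(g,h)=\mathrm P(g\triangle h)$.

A learner, possibly randomized, observes i.i.d. objects labelled by an unknown $c\in C$. It halts with probability 1 (wp1) at a time $T$ of its choosing, and returns a measurable set $h$. It meets the pac$(\epsilon,\delta)$-criterion if $\Pr\{d_{\mathrm P}(h,c)>\epsilon\}\le\delta$ for every $c\in C$. Let $T^*(\epsilon,\delta)$ be the infimum of $\sup_c\mathrm E_cT$ over such learners.

An *$\eta$-cover* is a family of measurable sets that comes within $\eta$ of every concept.

**Definition 1 (Profile)** A *profile* $N$ is a sequence of integers $4\le N_1\le N_2\le\cdots$. A family of sets *obeys* $N$ if it has a $2^{-j}$-cover of size at most $N_j$ for each $j\ge1$. For real $m,n\ge0$, put
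$$\Lambda(m)=\sum_{j\ge1}2^{-j}\min\{m,N_j\},\qquad \Lambda^*(n)=\min\{p\ge0:\Lambda^{(p)}(n)\le2N_1\},$$
where $\Lambda^{(p)}$ is the $p$-fold iterate. The profile is *summable* if $\sum_j2^{-j}N_j<\infty$.

Every space that is learnable at all accuracies obeys some profile [BI88, SG95].

### 1.2 Issue

Procedure `Scov` of [SG95] uses at most $\frac{6.5178}{\epsilon}(\ln M+\ln\frac1\delta+1)$ examples on average, given an $\frac\epsilon2$-cover of size $M$. The accompanying lower bound stays bounded as $\delta\to0$.

A fixed-sample-size learner cannot avoid the term $\ln\frac1\delta$. If two concepts lie at distance $p\in(2\epsilon,1)$, its sample size $t$ must satisfy $(1-p)^t\le2\delta$. On the other hand, some spaces can be learned sequentially with $\delta=0$ [GS97].

Both bounds in [SG95] examine the space only at scales near $\epsilon$. We ask what the *finer* covers say about the cost of confidence. For example, is confidence free in every space of finite dimension, meaning one whose covers grow polynomially? If not, what does it cost?

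### 1.3 Results

Fix $0<\epsilon<\frac12$ and any profile $N$. No regularity is assumed. If $N$ is summable, every space obeying it has $T^*(\epsilon,0)<\infty$. Otherwise, as $\delta\to0$, every space obeying it has
$$T^*(\epsilon,\delta)\le(1+o(1))\,\frac{\Lambda^*(1/\delta)}{\epsilon}$$
(Theorem 4), and one such space attains equality (Theorem 5). Table 1 evaluates the formula.

| Cover size at radius $\eta=2^{-j}$ | Worst case $\epsilon\,T^*(\epsilon,\delta)$, to first order |
|---|---|
| $O(\eta^{-d})$, $d<1$ | bounded |
| $\Theta(\eta^{-1}/\ln\frac1\eta)$ | $\frac12\ln^*\frac1\delta$ |
| $\Theta(\eta^{-1})$ | $\ln^*\frac1\delta$ |
| $\eta^{-d+o(1)}$, $d>1$ | $\ln\ln\frac1\delta\,/\ln\frac d{d-1}$ |
| $\exp((1+o(1))\ln^b\frac1\eta)$, $b>1$ | $\frac b{b-1}(\ln\frac1\delta)^{1-1/b}$ |
| $\exp(\eta^{-b+o(1)})$, $b>0$ | $b\ln\frac1\delta\,/\ln\ln\frac1\delta$ |

*Table 1: The price of confidence. Here $\ln^*$ counts the logarithms needed to bring a number down to 1.*

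We also characterize $T^*$ for each individual space, in terms of its finite subclasses (Theorem 4(i)). Section 2 gives this reduction. Section 3 proves a uniform convergence theorem for finite subclasses and derives the upper bounds. Section 4 constructs the extremal spaces.

### 1.4 Significance and related work

The results identify exactly which profiles guarantee learning with certainty, namely the summable ones. Finite dimension is not enough. The transition occurs at dimension one, where the cost of confidence grows like $\ln^*\frac1\delta$.

These are asymptotic statements for fixed $\epsilon$, and we do not address computation. The $\Lambda^*$ bound is exact in the worst case over a profile. Particular spaces can be easier.

**Related work:** Benedek and Itai [BI88] characterized distribution-specific learnability by finite covers. Bshouty, Li and Long [BLL09] replaced the logarithm of the cover size by a doubling dimension, while retaining the term $\frac1\epsilon\ln\frac1\delta$.

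The closest work is [SG95] and its sequel [GS97]. The latter studies sequential learning with certainty, and we take from it the idea of stopping once the consistent concepts are close together. The first-order theory of sequential testing, for instance [DS26], determines the coefficient of $\ln\frac1\delta$ in the expected sample size. Our problem is to find the leading term when that coefficient is zero.

Theorem 3 uses chaining [Dud67]. Up to constants, $\Lambda(m)$ is the $L^1$ case of Pisier's entropy bound [Pis83] for a set of $m$ points. Deleting sample points from a concept, as in Theorem 5, is the standard way to defeat uniform convergence. To our knowledge, the iteration of $\Lambda$, the matching construction, and the reduction to subclasses of size $1/\delta$ are new.

## 2 Pac-learning through finite subclasses

For finite $A\subseteq C$, let $T_A(\epsilon)$ be the first time at which all members of $A$ consistent with the sample lie within $\epsilon$ of a single set. Stopping then learns $A$ with certainty. Define
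$$U(\epsilon,n)=\sup_{A\subseteq C,\ |A|\le n}\ \max_{c\in A}\ \mathrm E_cT_A(\epsilon).$$

**Obvious approach:** One could run `Scov` on a finer cover. However, its test statistic must reach at least $\ln\frac1\delta$, and each example adds at most $\ln\frac1{1-\epsilon}$ to it. Every run still takes $\Omega(\ln\frac1\delta)$ examples.

**Improved approach:** We choose a finite subclass that is very likely to contain a nearby concept with exactly the target's labels. We then learn this subclass with certainty.

Partition $C$ into $K$ cells of diameter at most $\rho<\epsilon$, and fix an integer horizon $\tau\ge1$. Say that $A$ *matches* $c$ on $x_1,\dots,x_\tau$ if some member of $A$ in the cell of $c$ agrees with $c$ on all these objects.

> **Procedure `Sfin`**
>
> START with $A=\emptyset$. While some $c\in C$ is unmatched on $\tau$ random objects with probability greater than $\delta/2$, add it to $A$.
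>
> REPEAT the following round, using fresh examples:
>
> - Set $V=A$.
> - Observe up to $\tau$ examples, deleting inconsistent concepts from $V$.
> - As soon as all members of $V$ lie within $\epsilon-\rho$ of some $h$, RETURN $h$.

*Figure 1: Procedure `Sfin`. If $V$ is empty, any $h$ may be returned.*

**Theorem 1 (Correctness and efficiency)** *Let $u=U(\epsilon-\rho,\,1+2^{\tau+1}K/\delta)$. If $u\le\tau/2$, then `Sfin` meets the pac$(\epsilon,\delta)$-criterion and uses at most $u/(1-u/\tau)$ examples on average.*

**Proof** For each cell, consider the expected number of labellings of $\tau$ random objects produced by the members of $A$ in that cell. It never exceeds $2^\tau$, and each addition to the cell raises it by more than $\delta/2$. So the construction ends with $|A|\le2^{\tau+1}K/\delta$.

Fix a target $c$, and imagine that all $\tau$ objects of a round are drawn in advance. If $A$ matches $c$ on them, then $V$ contains a concept within $\rho$ of $c$ throughout the round. Any returned hypothesis then has error at most $\epsilon$. Hence a round returns a bad hypothesis with probability at most $\delta/2$.

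A round ends no later than $T_{A\cup\{c\}}(\epsilon-\rho)$, which has mean at most $u$. By Markov's inequality, it ends without returning with probability at most $u/\tau$. The rounds are i.i.d., and their expected number is at most $1/(1-u/\tau)\le2$. Both claims follow. □

**Theorem 2 (Converse)** *For every pac$(\epsilon,\delta)$-learner, finite $A\subseteq C$ and $c\in A$,*
$$\Pr\nolimits_c\{T<T_A(\epsilon)\}\le|A|\delta.\tag{1}$$
*Consequently $T^*(\epsilon,\delta)\ge U(\epsilon,n)-O(\sqrt{n\delta}\,\ln(2n)/\epsilon)$ for all $n\ge1$.*

**Proof** Run the learner on every target in $A$, using the same objects and the same internal randomness. If $T<T_A(\epsilon)$ on target $c$, some $g\in A$ is consistent with the observed examples and is more than $\epsilon$ from the output. The run on target $g$ is identical, so it fails. A union bound over $g$ gives (1).

For $|A|\le n$, another union bound gives $\Pr_c\{T_A(\epsilon)>t\}\le ne^{-\epsilon t}$ for integer $t$. Thus $\mathrm E_cT_A^2=O(\ln^2(2n)/\epsilon^2)$. Now apply Cauchy–Schwarz to the last term of
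$$\mathrm E_cT\ge\mathrm E_cT_A-\mathrm E_c[T_A\mathbf 1\{T<T_A\}].\qquad\square$$

## 3 Data-efficiency from covering numbers

To bound $U$, we show that an $n$-element subclass can distort sample counts by at most about $\Lambda^*(n)$. Write $\#h=|\{i\le t:x_i\in h\}|$.

**Theorem 3 (Uniform convergence)** *For each profile $N$ and $\gamma\in(0,1)$ there is a $t_0$ with the following property. For every $\mathrm P$, every finite family $A$ obeying $N$, and every $t\ge t_0$, with probability at least $1-\gamma$,*
$$\max_{h\in A}\,|\#h-t\,\mathrm P(h)|\le\Lambda^*(|A|)+\gamma t.$$

**Proof** It suffices to prove the bound with $3\gamma t$ in place of $\gamma t$, with probability $1-o(1)$. All asymptotic terms below refer to $t\to\infty$ and depend only on $N$ and $\gamma$.

Identify sets at distance zero. Put $n=|A|$, $R=\Lambda^*(n)$, $M_j=\min\{n,N_j\}$ and $H_j=\log_2M_j$. We may assume $R\le t$.

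**(1) The tree.** For each $j$, take a $2^{-j}$-cover $A_j$ of size at most $M_j$, with every member within $2^{-j}$ of $A$. At a sufficiently deep level $J>\ln^3t$ we have $N_J\ge n$, and we take $A_J=A$ as the set of leaves.

Give each node $v\in A_j$, for $j\ge2$, a nearest parent in $A_{j-1}$. The *link* $D_v=v\triangle\operatorname{parent}(v)$ has probability at most $3\cdot2^{-j}$. Fix a constant level $a$ such that
$$3\sum_{j>a}2^{-\gamma j}\le1,\qquad \frac2a+3\cdot2^{-a}\le\gamma.$$

By Chebyshev's inequality, with probability $1-o(1)$ every $v\in A_a$ satisfies $|\#v-t\mathrm P(v)|\le t^{2/3}$. A leaf is within $3\cdot2^{-a}$ of its level-$a$ ancestor, and differs from it only on the intervening links. It remains to count the sample points in those links.

**(2) A dividing level.** Let $R_j$ be the least $p$ with $\Lambda^{(p)}(n)\le2M_j$, and put
$$S_j=\frac{H_j}{j}+\sum_{i<j}\frac{H_i}{i(i+1)}.$$
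Lemma 8 in the Appendix gives
$$S_j\le R-R_j+2j+\log_2N_1.\tag{2}$$
In particular, $S_j\le2t$ for $j\le\ln^3t+1$ and large $t$. The sum of $1/(i+1)$ over $\ln^2t\le i\le\ln^3t$ tends to infinity. So this range contains a level $s$ with $H_s/s=o(t)$.

**(3) Links at levels greater than $s$.** Fix an ordered list $i_1,i_2,\dots$ of distinct sample indices. Let $V_0$ be the set of leaves. Let $V_p$ consist of the nodes $v$ at levels greater than $s$ such that $x_{i_p}\in D_v$ and $v$ is an ancestor of a node in $V_{p-1}$. Here a node counts as its own ancestor.

The set $V_{p-1}$ has at most $\min\{|V_{p-1}|,N_j\}$ ancestors at level $j$, and is independent of $x_{i_p}$. Therefore
$$\mathrm E\big[\,|V_p|\ \big|\ V_{p-1}\big]\le3\min\big\{\Lambda(|V_{p-1}|),\ 2^{-s}|V_{p-1}|\big\}.$$

Use the first bound for $R_s$ steps. Jensen's inequality and Lemma 7(i) give $\mathrm E|V_p|\le3^p\Lambda^{(p)}(n)$ along the way. Then use the second bound for another
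$$q=\left\lceil\frac{H_s+2t\log_2(3t)}s\right\rceil=o(t)$$
steps. If $R_s+q\le t$, we obtain
$$\Pr\{V_{R_s+q}\ne\emptyset\}\le3^t\cdot2M_s\cdot2^{-sq}\le2\cdot3^t(3t)^{-2t}.$$

Suppose the links at levels greater than $s$ on one path contain $R_s+q$ sample points. Assign each point to one such link containing it, and list the points from the deepest link upward. For this list, $V_{R_s+q}$ is nonempty.

There are at most $t^t$ lists. Hence, with probability $1-o(1)$, these links contain at most $R_s+o(t)$ sample points on every path. The same bound is trivial if $R_s+q>t$.

**(4) Links at levels $a+1,\dots,s$.** For a node $v$ at level $j\in(a,s]$, let $w_v(x)$ be the least level in $(a,j]$ at which the path to $v$ has a link containing $x$. Put $w_v(x)=0$ if there is none. The choice of $a$ gives $\mathrm E\,2^{(1-\gamma)w_v(x)}\le2$.

By Markov's inequality and a union bound, except with probability $s2^{-t}$,
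$$(1-\gamma)\sum_{i\le t}w_v(x_i)\le H_j+2t\qquad\text{for all }a<j\le s,\ v\in A_j.$$

On a given path, let $r_j$ count the sample points whose least level is $j$. The partial sums $W_j=(1-\gamma)\sum_{a<i\le j}i\,r_i$ are then at most $H_j+2t$. Summation by parts gives
$$(1-\gamma)\sum_{a<j\le s}r_j=\frac{W_s}s+\sum_{a<j<s}\frac{W_j}{j(j+1)}\le S_s+\frac{2t}a.$$
Since $\sum_jr_j\le t$, inequality (2) yields
$$\sum_jr_j\le R-R_s+\gamma t+\frac{2t}a+o(t).$$

When we add the contributions of steps (1), (3) and (4), the terms $R_s$ cancel. The total is at most $R+2\gamma t+o(t)$. □

**Theorem 4 (Data efficiency)** *Let $(C,\mathrm P)$ obey $N$, and fix $\epsilon\in(0,1)$.*

*(i) For all fixed $\rho\in(0,\epsilon)$ and $\theta\in(0,1)$, as $\delta\to0$,*
$$U(\epsilon,\delta^{-1+\theta})-o(1)\ \le\ T^*(\epsilon,\delta)\ \le\ (1+o(1))\,U(\epsilon-\rho,\delta^{-1-\theta}).$$

*(ii) If $N$ is not summable, then $T^*(\epsilon,\delta)\le(1+o(1))\Lambda^*(1/\delta)/\epsilon$.*

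*(iii) If $N$ is summable, then $T^*(\epsilon,0)<\infty$.*

**Proof** For $A\subseteq C$ with $|A|\le n$, apply Theorem 3 to $\{h\triangle c:h\in A\}$, which also obeys $N$. Take $\gamma<\epsilon$. A block of $t\ge\max\{t_0,\Lambda^*(n)/(\epsilon-\gamma)\}$ examples eliminates every member of error greater than $\epsilon$, with probability at least $1-\gamma$. Using independent blocks,
$$U(\epsilon,n)\le\frac1{1-\gamma}\left(\frac{\Lambda^*(n)}{\epsilon-\gamma}+t_0+1\right).\tag{3}$$

(i) The lower bound is Theorem 2. For the upper bound, run `Sfin` with $\tau=\lfloor\frac\theta2\log_2\frac1\delta\rfloor$. For small $\delta$ we have $1+2^{\tau+1}K/\delta\le\delta^{-1-\theta}$. By (3) and Lemma 7(i), $u=o(\tau)$, so Theorem 1 applies.

(ii) Here $\Lambda^*(1/\delta)\to\infty$. Part (i), inequality (3) and Lemma 7(ii) give
$$\limsup_{\delta\to0}\frac{T^*(\epsilon,\delta)}{\Lambda^*(1/\delta)}\le\frac{1+2\theta}{(1-\gamma)(\epsilon-\rho-\gamma)}.$$
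Let $\theta,\rho,\gamma\to0$.

(iii) Enumerate a countable dense subset $D$ of $C$. Stop when its consistent members form a nonempty set of diameter at most $\epsilon$, and return the first of them.

For a target $c$, choose $g_i\in D$ with $d_{\mathrm P}(g_i,c)\le2^{-i}$. By Borel–Cantelli, wp1 all but finitely many $g_i$ are consistent at each time $t$. Thus the output is within $\epsilon$ of $c$ wp1.

Since $\Lambda^*$ is bounded, Theorem 3 supplies a single block length that, with probability at least $\frac12$, eliminates all members of error greater than $\epsilon/2$ from any given finite subset of $D$. By continuity of measure, it does so for $D$ itself. The expected number of blocks is therefore at most two. □

## 4 A matching lower bound

**Theorem 5 (Data complexity)** *Let $0<\epsilon<\frac12$, and let $N$ be a profile that is not summable. Under the uniform distribution on $[0,1)$, there is a countable class $C$ obeying $N$ for which*
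$$T^*(\epsilon,\delta)=(1+o(1))\,\Lambda^*(1/\delta)/\epsilon\qquad(\delta\to0).$$
*Moreover, no learner meets the pac$(\epsilon,0)$-criterion on this space.*

**Proof** For each large integer $R$ we construct a family of small sets, called *erasers*, such that any $(1-o(1))R$ points lie in one of them. Removing an eraser from an interval can then hide the interval from a sample.

Let $n$ be the least integer with $\Lambda^*(n)=R$. By Lemma 7(i), it exists, and $n\ge R^2$ for large $R$. Put
$$s=\lceil\ln^2R\rceil,\qquad Q_0=R^2,\qquad Q_j=\min\{n,\max\{N_j,R^2\}\},\qquad B=Q_s.$$
Let $a$ be the first level with $N_a\ge R^2$. Then $a\to\infty$ with $R$.

**(1) Patches.** For $1\le j\le s$, let
$$b_j=\left\lfloor\frac{\log_2(Q_j/Q_{j-1})}{j+4}\right\rfloor.$$
Cut $[0,1)$ into $2^{j+2}b_j$ equal intervals, and call a union of $b_j$ of them a *patch of level $j$*. If $b_j=0$, the only patch is empty. This is the case for all $j<a$.

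Any $b_j$ points lie in some patch of level $j$. Each such patch has measure at most $2^{-j-2}$, and their number is at most $(e2^{j+2})^{b_j}\le Q_j/Q_{j-1}$.

**(2) A tree of intervals.** Give each integer $i\ge1$ the level $J(i)=\min\{j:N_j\ge iB\}$, and a half-open interval of length $\ell_i=2^{-J(i)}/(4R)$. For every $y\ge0$,
$$\sum_{i\le y/B}\ell_i=\frac1{8R}\sum_{j\ge1}2^{-j}\left\lfloor\frac{\min\{y,N_j\}}B\right\rfloor\ge\frac1{8R}\left(\frac{\Lambda(y)}B-1\right).\tag{4}$$

Lay these intervals end to end, starting at 0. They fill the half-line, because $\Lambda$ is unbounded. Each length divides 1 and all earlier lengths, so no interval straddles an integer.

Make node 0 the root. The children of node $k$ are the nodes whose intervals lie in $[k,k+1)$. Every parent has a smaller index than its children. After reduction modulo 1, the intervals of each node's children partition $[0,1)$. Hence any $r$ points are covered by the intervals along some path of length $r$ from the root.

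Let $r$ be the largest integer with $\Lambda^{(r)}(n)\ge2B(16R)^R$, or 0 if there is none. For large $R$ we have $r\le R$. We claim that every node of depth at most $r$ has index at most $n/B$.

Put $y_p=(16R)^{-p}\Lambda^{(p)}(n)$. For $p<r$ we have $y_{p+1}\ge2B$, and concavity gives $\Lambda(y_p)\ge16R\,y_{p+1}$. By (4), the intervals with index at most $y_p/B$ have total length at least
$$2y_{p+1}/B-1\ge y_{p+1}/B+1.$$
They therefore include all children of the nodes with index at most $y_{p+1}/B$. By induction, a node of depth $k\le r$ has index at most $y_{r-k}/B\le n/B$, as claimed.

**(3) Erasers and their capacity.** An eraser is the union of one patch of each level $j\le s$ with the intervals on one path of length $r$ from the root. There are at most $(B/R^2)(1+n/B)\le2n/R^2$ erasers. Any $w=r+\sum_jb_j$ points lie in one of them.

To bound $w$ from below, follow the iterates of $\Lambda$ starting from $n$.

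- After $r+1$ steps, the value is below $2B(16R)^R$.
- A further $\lceil R\log_2(16R)/(s-1)\rceil=o(R)$ steps bring it to at most $2B$. This is trivial if $B=n$. Otherwise $B\ge N_s$, and Lemma 7(iii) applies.
- Going from $2Q_j$ to $2Q_{j-1}$ takes no steps if these are equal. Otherwise $j\ge a$ and $Q_{j-1}\ge N_{j-1}$, and Lemma 7(iii) bounds the number of steps by $\frac{a+4}{a-2}(b_j+1)+1$.
- From $2Q_0=2R^2$, only $o(R)$ steps remain.

Since $s=o(R)$ and $a\to\infty$, we get $R\le(1+o(1))w+o(R)$. Thus $w\ge(1-o(1))R$.

**(4) The class and its covers.** Let $G_0=[0,\epsilon+2^{-a})$ and $G_1=G_0+\frac12$. These are disjoint subsets of $[0,1)$ for large $R$. Let $C_R$ consist of the sets $G_0\setminus E$ and $G_1\setminus E$, over all erasers $E$. For a sufficiently large $R_0\ge17$, put
$$C=\{\emptyset\}\cup\bigcup_{R\ge R_0}C_R.$$

Dropping the patches and intervals of level greater than $j$ changes an eraser by measure at most
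$$2^{-j-2}+R\cdot\frac{2^{-j-1}}{4R}=\frac38\,2^{-j}.$$
No nonempty piece has level below $a$, so every eraser has measure at most $\frac342^{-a}$. It follows that every member of $C_R$ has measure greater than $\epsilon$. It also follows that, for $j<a$, the two sets $[0,\epsilon)$ and $[\frac12,\frac12+\epsilon)$ form a $2^{-j}$-cover of $C_R$.

For $j\ge a$, cover $C_R$ using the truncated erasers. Levels do not decrease along a path, so a truncated path is determined by its last node. That node has index at most $N_j/B$. The number of truncated erasers is thus at most
$$\frac{Q_{\min\{j,s\}}}{R^2}\left(1+\frac{N_j}B\right)\le\frac{2N_j}{R^2}.$$
Altogether, $C$ has a $2^{-j}$-cover of size at most
$$3+4N_j\sum_{R\ge R_0}R^{-2}\le3+N_j/4\le N_j.$$

**(5) The sample size.** Let $A=C_R\cup\{\emptyset\}$, so that $|A|\le n$, and take the target $\emptyset$. Fix $\gamma\in(0,1)$ and let $t=\lfloor(1-\gamma)R/\epsilon\rfloor$.

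With probability tending to 1, each of $G_0$ and $G_1$ contains at most $w$ of the first $t$ objects. In that case there are consistent concepts $G_0\setminus E$ and $G_1\setminus E'$. They are more than $2\epsilon$ apart, so $T_A(\epsilon)>t$.

Since $\gamma$ is arbitrary and $U$ is monotone in its second argument, $U(\epsilon,m)\ge(1-o(1))\Lambda^*(m)/\epsilon$ as $m\to\infty$. Apply Theorem 4(i) and Lemma 7(ii), and let $\theta\to0$. This gives the lower bound on $T^*$, and Theorem 4(ii) gives the upper bound.

Finally, if $\delta=0$, then (1) forces $T\ge T_A(\epsilon)$ wp1 for every $R$. Such a learner would never halt on the target $\emptyset$. □

### 4.1 Finite dimension and other growth rates

**Proposition 6** *For the profiles in Table 1, $\Lambda^*(1/\delta)$ has the stated growth.*

**Proof** The first profile is summable. For the others, let $J$ be the first level with $N_J\ge m$, so that
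$$\Lambda(m)=\sum_{j<J}2^{-j}N_j+2^{1-J}m.$$

In rows 2 and 3 this is $\Theta(f(m))$, with $f=\ln\ln$ and $f=\ln$ respectively. For a suitable constant $K$ and all large $m$, we have $\Lambda(Km)\le Kf(m)$ and $\Lambda(m/K)\ge f(m)/K$. So the iteration counts of $\Lambda$ and $f$ differ by $O(1)$.

In row 4, $\Lambda(m)=m^{1-1/d+o(1)}$. Each step lowers $\ln\ln m$ by $\ln\frac d{d-1}+o(1)$.

In rows 5 and 6, fix $\gamma\in(0,1)$ and put $i=\lfloor(1-\gamma)J\rfloor$. For large $m$ we have $N_i\le2^{-J}m$, and hence
$$2^{-J}m\le\Lambda(m)\le N_i+2^{-i}m\le2^{1-i}m.$$
Each step therefore lowers $x=\ln m$ by $(1+o(1))J\ln2$. This is asymptotic to $x^{1/b}$ in row 5, and to $(\ln x)/b$ in row 6. Thus each step lowers $\frac b{b-1}x^{1-1/b}$, respectively $bx/\ln x$, by $1+o(1)$. □

## A Properties of $\Lambda$

**Lemma 7**

*(i) $\Lambda$ is nondecreasing and concave, $\Lambda(m)\le m$, and $\Lambda(Km)\le K\Lambda(m)$ for $K\ge1$. The function $\Lambda^*$ is nondecreasing, is $o(\ln n)$, and satisfies $\Lambda^*(n)\le\Lambda^*(n-1)+1$. It is bounded if and only if $N$ is summable.*

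*(ii) For $\theta>0$ and $n\ge4N_1^2$, $\Lambda^*(n^{1+\theta})\le(1+2\theta)\Lambda^*(n)+1$.*

*(iii) If $j\ge2$, $B\ge N_j$ and $K\ge1$, then $\lceil\log_2K/(j-1)\rceil$ iterations of $\Lambda$ take $2BK$ to at most $2B$.*

**Proof** (i) The claims about $\Lambda$ hold term by term. The ratio $\Lambda(m)/m$ is nonincreasing, is at most $\frac34$ for $m\ge2N_1$, and tends to zero by dominated convergence. So $\Lambda^*$ is finite and is $o(\ln n)$. Also, $\Lambda(n)\le n-1$ for $n>2N_1$, which gives the increment bound.

If $N$ is summable, then $\Lambda$ is bounded, and hence so is $\Lambda^*$. Otherwise every iterate of $\Lambda$ is unbounded, and hence so is $\Lambda^*$.

(ii) Put $\sigma=\ln(n/\Lambda(n))$. A step from $m\le n$ lowers $\ln m$ by at most $\sigma$, so $\Lambda^*(n)\ge(\ln n)/(2\sigma)$. A step from $m\ge n$ lowers it by at least $\sigma$, so $\lceil\theta\ln n/\sigma\rceil$ steps take $n^{1+\theta}$ to at most $n$.

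(iii) We have $\Lambda(m)\le N_j+2^{-j}m\le\max\{2B,\,2^{1-j}m\}$. □

**Lemma 8** *With the notation of the proof of Theorem 3, $S_j\le R-R_j+2j+\log_2N_1$.*

**Proof** Summation by parts gives
$$S_j=H_1+\sum_{i=2}^j\frac{H_i-H_{i-1}}i.$$
Consider the iterates $\Lambda^{(p)}(n)$ and the disjoint intervals $I_i=(2M_{i-1},M_i]$, for $2\le i\le j$. We claim that $I_i$ contains at least $(H_i-H_{i-1})/i-2$ iterates.

This is trivial if $I_i$ is empty. Otherwise $M_{i-1}=N_{i-1}$, so $I_i$ lies above $2N_1$. Since $n\ge M_i$ and $\Lambda(m)\ge2^{-i}\min\{m,M_i\}$, the $k$th iterate that is at most $M_i$ is at least $2^{-ki}M_i$. It lies in $I_i$ whenever $k<(H_i-H_{i-1}-1)/i$, which proves the claim.

Every iterate counted is at most $M_j$ and greater than $2N_1$, so its index satisfies $R_j\le p<R$. Sum over $i$, and use $R_j\le R$ and $H_1\le\log_2N_1$. □
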